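\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\title{A Short Analysis of Noisy Sparse Subspace Clustering\\ on Dimensionality-Reduced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering (SSC) groups points that lie near a union of subspaces by regressing each point on the others with an $\ell_1$ penalty.
Wang, Wang and Singh showed that, in the fully deterministic model, SSC still succeeds after the data pass through a subspace embedding, provided the distortion and the adversarial noise are $O(\Delta^2\lambda^{3/2})$.
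Here $\Delta$ is the gap between inradius and subspace incoherence, and $\lambda$ is the penalty.
We give a short proof of this theorem that uses only the optimality conditions of the Lasso.
It treats noiseless and noisy data together and gives the better bound $O(\Delta^2\lambda)$ with explicit constants.
We also show that the companion statement for Gaussian noise is false as printed, and we prove a corrected version by the same method.
\end{abstract}

\section{Introduction}

In subspace clustering one observes points near a union of unknown low-dimensional subspaces and must decide which points share a subspace.
Given points $A=(a_1,\dots,a_N)$, the Lasso form of sparse subspace clustering (Lasso SSC, \citealp{ssc}) solves
\begin{equation}
\min_{c\in\R^N}\ \|a_i-Ac\|^2+2\lambda\|c\|_1\quad\text{s.t. } c_i=0
\label{eq:lasso}
\end{equation}
for each $i$, and connects $i$ to the indices in the support of the solution.
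It makes no false connections when the \emph{inradius} of each cluster exceeds its \emph{subspace incoherence} and the noise is small \citep{geometric,noisy}.

High-dimensional data are often compressed by a linear map $\Psi$ before they are clustered.
The main theorem of \citet{wws}, henceforth WWS, says that the guarantee survives when $\Psi$ is a sufficiently accurate subspace embedding.
It appears there as Theorem~3.1 for noiseless data and Theorem~3.2 for adversarial noise.\footnote{All references to WWS are to the arXiv version of October 2016.}
Their proof rebuilds the geometry after compression.
One lemma perturbs the inradius.
Two longer lemmas perturb the incoherence, by comparing the values of two dual programs in both directions.
The success theorem of \citet{noisy} is then applied to the compressed data.

The main contribution of this paper is a proof that needs none of these results.
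We take the optimal primal--dual pair of the \emph{uncompressed} problem and observe that its image nearly satisfies the optimality conditions of the \emph{compressed} problem.
A single inequality (Lemma~\ref{lem:cert}) shows that such a pair already excludes false connections.
The inradius and incoherence of the compressed data never appear, no vector is pulled back through $\Psi$, and no objective value is estimated.
The complete proof consists of Sections~\ref{sec:cert} and~\ref{sec:mainproof}.

\subsection{Problem setup and notations}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.
The clean data $Y=(y_1,\dots,y_N)$ are unit vectors in $\R^d$, divided into $k$ clusters.
Cluster $\ell$ lies in a subspace $\cU^{(\ell)}$ of dimension at most $r$, and $P_\ell$ is the orthogonal projection onto $\cU^{(\ell)}$.
The set $S_i$ consists of the indices other than $i$ in the cluster of $i$.
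Indices in the other clusters are called \emph{foreign} to $i$.

\paragraph{Models}
The subspaces and the points in them are arbitrary.
The noisy data are $X=Y+Z$, with columns $x_j=y_j+z_j$.
Under \emph{deterministic noise} we assume only $\|z_j\|\le\eta$.
Under \emph{stochastic noise} the entries of $Z$ are independent $\mathcal N(0,\sigma^2/d)$ variables.

\paragraph{Methods}
Let $\Psi\in\R^{p\times d}$ with $p\le d$. As in WWS, problem \eqref{eq:lasso} is solved for the points
\begin{equation}
a_j=\frac{\Psi y_j}{\|\Psi y_j\|}+\Psi z_j .
\label{eq:a}
\end{equation}
Thus $A$ is their matrix $\widetilde{\mathbf X}'$.

\paragraph{Evaluation measures}
The \emph{subspace detection property} (SDP) holds if, for every $i$, every solution of \eqref{eq:lasso} is nonzero and supported on $S_i$.
A foreign index in the support is a \emph{false connection}.

\subsection{Related Work}

Three ingredients of our proof come from earlier analyses of SSC.
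\citet{geometric} bounded the dual vector by means of the inradius.
\citet{noisy} split it into components along and across the subspace.
WWS pushed it through $\Psi$, shrank it to restore feasibility, and exploited the strong concavity of the dual problem.
To our recollection, a bound linear in $\lambda$ was already stated in their conference paper \citep{wws-icml}, whereas the long version has $\lambda^{3/2}$.
We therefore claim novelty for the proof and not for the rate.

\citet{htb} study compressed SSC when the points are random within their subspaces, and \citet{jiao} study the effect of compression on canonical angles.
\citet{tsakiris} sharpen the deterministic analysis of Lasso SSC and treat missing entries.
We know of no proof of the theorem of WWS other than theirs.

Lemma~\ref{lem:cert} is a variant of the Gap Safe sphere test of \citet{gapsafe}, which uses the dual rescaling of \citet{elghaoui}.
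\citet{dantas} extended that test to approximate dictionaries.
These tests were designed to speed up Lasso solvers by discarding columns.
Our observation is that one such test can replace both the perturbation analysis of WWS and the theorem of Wang and Xu.
We prove the variant that we need.

\section{Dimension reduction methods}

We impose on $\Psi$ the same two conditions as WWS (their Eqs.~(2.2) and (2.3)):
\begin{align}
|\ip{\Psi u}{\Psi v}-\ip uv|&\le\epsilon\|u\|\|v\|
&&\text{for all }u,v\in\cU^{(1)}\cup\dots\cup\cU^{(k)},\label{eq:emb}\\
\big|\|\Psi v\|^2-\|v\|^2\big|&\le\epsilon\|v\|^2
&&\text{for all }v\in\{x_1,z_1,\dots,x_N,z_N\}.\label{eq:jl}
\end{align}
They write the right side of \eqref{eq:emb} as $\epsilon(\|u\|^2+\|v\|^2)/2$. The two forms are equivalent, by scaling $u$ and $v$ to unit length.
We call such a map an \emph{$\epsilon$-embedding}.
Section~2 of WWS discusses examples, including Gaussian projections, row sampling and sketches.

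\section{Main results}

\subsection{Deterministic model: the noiseless case}

The following definitions are from \citet{geometric} and \citet{noisy}, in the form used by WWS.
They refer to the uncompressed data, and we state them with noise so that they serve throughout.

\begin{defn}[Dual direction]
The dual direction $\nu_i$ of $x_i$ is the unique solution of\footnote{WWS abbreviate the constraint as $\|X^\top\nu\|_\infty\le1$. The matrix meant is that of the other points in the cluster, as in Definitions 2 and 3 of \citet{noisy}, which they cite.}
\begin{equation}
\max_{\nu\in\R^d}\ \ip{x_i}{\nu}-\frac\lambda2\|\nu\|^2\quad\text{s.t. }|\ip{x_j}{\nu}|\le1\text{ for all }j\in S_i.
\label{eq:dual}
\end{equation}
\end{defn}

\begin{defn}[Subspace incoherence]
The incoherence $\mu_\ell$ is the least nonnegative number such that $|\ip{x_j}{P_\ell\nu_i}|\le\mu_\ell\|P_\ell\nu_i\|$ for all $i$ in cluster $\ell$ and all $j$ foreign to $i$.
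\end{defn}

\begin{defn}[Inradius]
The inradius $\rho_\ell$ is the largest number such that, for every $i$ in cluster $\ell$, the set $\conv(\pm y_j:j\in S_i)$ contains a ball of $\cU^{(\ell)}$ of radius $\rho_\ell$.
\end{defn}

By symmetry and convexity the ball can be centered at the origin. Hence, for $i$ in cluster $\ell$,
\begin{equation}
\rho_\ell\|u\|\le\max_{j\in S_i}|\ip{y_j}{u}|\qquad\text{for all }u\in\cU^{(\ell)}.
\label{eq:inradius}
\end{equation}
Put $\rho=\min_\ell\rho_\ell$ and $\Delta=\min_\ell(\rho_\ell-\mu_\ell)$, so that $\Delta\le\rho\le1$.

\begin{thm}[Compressed SSC without noise]\label{thm:noiseless}
Let $Z=0$, $\Delta>0$ and $0<\lambda<\rho/2$.
If $\Psi$ is an $\epsilon$-embedding with $\epsilon\le\lambda\Delta^2/400$, then the SDP holds.
\end{thm}

Theorem 3.1 of WWS is this statement with the condition $\epsilon=O(\Delta^2\lambda^{3/2})$, which is more restrictive because $\lambda<1$.

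\subsection{Deterministic model: the noisy case}

\begin{thm}[Compressed SSC with deterministic noise]\label{thm:noisy}
Let $\max_j\|z_j\|\le\eta$ and $\Delta>0$, and let $\Psi$ be an $\epsilon$-embedding. The SDP holds if
\begin{equation}
0<\lambda<\rho(1-\epsilon)-6\eta
\qquad\text{and}\qquad
\epsilon+2\eta\le\frac{\lambda\Delta^2}{400}.
\label{eq:cond}
\end{equation}
\end{thm}

Theorem 3.2 of WWS assumes $24\eta/\Delta<\lambda<\rho(1-\epsilon)-6\eta$ and $\max(\epsilon,\eta)=O(\Delta^2\lambda^{3/2})$.
With implied constant $1/1200$, these hypotheses give \eqref{eq:cond}.
So their theorem follows in full, over its whole range of $\lambda$.

WWS also state a variant for stochastic noise, their Theorem~3.3.
For fixed $N$, $r$, $\Delta$ and $\lambda<\rho/2$, its hypotheses admit \emph{any} fixed $\sigma$ once $\epsilon$ is small and $d$ is large.
The next proposition shows that this variant is false.

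\begin{prop}[A limit on stochastic noise]\label{prop:counter}
Fix $N\ge4$, $\epsilon>0$, $0<\Delta_0\le1/2$, $0<\lambda\le1/4$ and $\sigma^2>4\lambda\Delta_0$.
For each $d\ge3$ there are data $Y$ with $r=\rho=1$, and a map $\Psi$ with $p=d-1$ and $\|\Psi\|=1$, such that under stochastic noise the following holds as $d\to\infty$.
The gap $\Delta$ tends to $\Delta_0$ in probability, and with probability tending to one $\Psi$ is an $\epsilon$-embedding and the SDP fails.
\end{prop}

The reason is that high-dimensional noise adds $\sigma^2I$ to the Gram matrix.
This bias is well known \citep{robust}. It acts as a ridge penalty, which encourages denser solutions (cf.\ \citealp{ensc}).
Compression plays no part in the example, so it also contradicts the Gaussian half of the uncompressed guarantee that WWS quote as their Theorem~5.1.

A condition $\sigma^2=O(\lambda\Delta)$ is therefore unavoidable. With it we can prove the following.

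\begin{thm}[Compressed SSC with stochastic noise]\label{thm:gauss}
For each $\psi>0$ there is $\alpha>0$ with the following property.
Fix $\Psi$ with $\|\Psi\|\le\psi\sqrt{d/p}$.
Under stochastic noise, outside an event of probability at most $1/N$, the SDP holds whenever $\Psi$ is an $\epsilon$-embedding, $\Delta>0$, $0<\lambda<\rho/2$ and
\begin{equation}
\epsilon\le\alpha\lambda\Delta^2,\qquad
\sigma\le\alpha\min\left\{\sqrt{\lambda\Delta},\ \ \lambda\Delta\sqrt{\frac d{r+\log N}},\ \ \lambda^2\Delta^2\sqrt{\frac p{\log N}}\right\}.
\label{eq:gausscond}
\end{equation}
\end{thm}

This recovers Theorem 3.3 of WWS under two added hypotheses.
One is $\sigma\le\alpha\sqrt{\lambda\Delta}$.
The other is $p\ge\epsilon^{-2}\log N$, which their Propositions 2.2 and 2.3 already require of Gaussian projections and row sampling.
Indeed, their bounds on $\sigma$ imply the second bound on $\sigma$ in \eqref{eq:gausscond}.
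The third follows from the first when $\epsilon\le\Delta^2\lambda^{3/2}$ and $p\ge\epsilon^{-2}\log N$.

\section{Proofs}

\subsection{Approximate certificates}\label{sec:cert}

We use one standard fact, the optimality conditions of the Lasso.
If $c$ minimizes $\|b_i-Bc\|^2+2\lambda\|c\|_1$ among vectors supported on a set $T$, then $\nu=(b_i-Bc)/\lambda$ satisfies
\begin{equation}
|\ip{b_j}{\nu}|\le1\ \text{ for }j\in T,\qquad
\ip{b_j}{\nu}=\sign(c_j)\ \text{ if }c_j\ne0.
\label{eq:kkt}
\end{equation}
In particular $\ip{Bc}{\nu}=\|c\|_1$.
A pair that satisfies these conditions approximately still restricts the support of every exact solution.

\begin{lem}[Approximate certificate]\label{lem:cert}
Let $0<\lambda\le1$ and $\max_j\|a_j\|\le2$, and fix $i$.
Suppose that $c\in\R^N$ with $c_i=0$, $w\in\R^p$ and $t\ge0$ satisfy
\begin{equation}
\|a_i-Ac-\lambda w\|\le t,\qquad
\max_{j\ne i}|\ip{a_j}{w}|\le1+t,\qquad
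\ip{Ac}{w}\ge(1-t)\|c\|_1.
\label{eq:approx}
\end{equation}
If a solution $\tilde c$ of \eqref{eq:lasso} has $\tilde c_j\ne0$, then
\[
|\ip{a_j}{w}|\ge1-\sqrt{8t\|c\|_1/\lambda}-8t/\lambda .
\]
\end{lem}

\begin{proof}
We may assume $t\le1$, since otherwise the bound is negative.
Then $\ip{Ac}{w}\ge0$, so $\lambda\|w\|^2\le\ip{Ac+\lambda w}{w}\le3\|w\|$, that is, $\lambda\|w\|\le3$.
Hence $\theta=w/(1+t)$ and $e=a_i-Ac-\lambda\theta$ satisfy
\[
\|e\|\le4t,\qquad\max_{j\ne i}|\ip{a_j}{\theta}|\le1,\qquad\ip{Ac}{\theta}\ge(1-2t)\|c\|_1 .
\]
Let $\tilde\nu=(a_i-A\tilde c)/\lambda$ and $h=\tilde\nu-\theta$.
By \eqref{eq:kkt} for $\tilde c$, we have $\ip{Ac}{h}\le2t\|c\|_1$ and $\ip{A\tilde c}{h}\ge0$.
Since $\lambda h=Ac-A\tilde c+e$,
\[
\lambda\|h\|^2\le2t\|c\|_1+4t\|h\|,
\qquad\text{and so}\qquad
\|h\|\le\sqrt{2t\|c\|_1/\lambda}+4t/\lambda .
\]
If $\tilde c_j\ne0$, then $1=|\ip{a_j}{\tilde\nu}|\le|\ip{a_j}{w}|+2\|h\|$.
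\end{proof}

\subsection{Proof of Theorems \ref{thm:noiseless} and \ref{thm:noisy}}\label{sec:mainproof}

Theorem~\ref{thm:noiseless} follows from Theorem~\ref{thm:noisy} with $\eta=0$, because $\rho/2<\rho(1-\epsilon)$.

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
Put $\delta=\epsilon+2\eta\le\lambda\Delta^2/400$.
By \eqref{eq:emb} and \eqref{eq:jl}, $\Psi$ has norm at most $2$ on each subspace, $\|\Psi z_j\|\le2\eta$, and $|1-\|\Psi y_j\||\le\epsilon$. Thus
\begin{equation}
\|a_j-\Psi y_j\|\le\delta,\qquad\|a_j\|\le2,\qquad\tfrac12\le\|x_j\|\le2 .
\label{eq:close}
\end{equation}
Fix an index $i$, in cluster $\ell$ say.

\medskip\noindent\emph{Step 1: the uncompressed pair.}
Let $c$ minimize $\|x_i-Xc\|^2+2\lambda\|c\|_1$ among vectors supported on $S_i$, and let $\nu=(x_i-Xc)/\lambda$.
This is the dual direction $\nu_i$: by \eqref{eq:kkt} it is feasible for \eqref{eq:dual}, and the gradient there, $x_i-\lambda\nu=Xc$, satisfies $\ip{Xc}{\nu'-\nu}\le0$ for every feasible $\nu'$.

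Let $m=\|\nu\|$.
Either $|\ip{x_j}{\nu}|=1$ for some $j$, or $c=0$ and $\nu=x_i/\lambda$. In both cases $m\ge1/2$. Therefore
\begin{equation}
\|c\|_1=\ip{x_i-\lambda\nu}{\nu}\le\ip{x_i}{\nu}\le2m,\qquad1+\|c\|_1\le4m .
\label{eq:l1}
\end{equation}
Put $u=P_\ell\nu$ and $\zeta=z_i-Zc$, so that $\|\zeta\|\le4\delta m$. Since $y_i-Yc\in\cU^{(\ell)}$,
\begin{equation}
\lambda u=y_i-Yc+P_\ell\zeta,\qquad\lambda(\nu-u)=\zeta-P_\ell\zeta .
\label{eq:split}
\end{equation}
In particular $m-4\delta m/\lambda\le\|u\|\le m$.

\medskip\noindent\emph{Step 2: compressing the pair.}
Let $w=\Psi u$. By \eqref{eq:close}--\eqref{eq:split} and \eqref{eq:emb},
\begin{align}
\|a_i-Ac-\lambda w\|&\le\delta(1+\|c\|_1)+2\|\zeta\|\le12\delta m,\label{eq:res}\\
|\ip{a_j}{w}-\ip{y_j}{u}|&\le\delta\|w\|+\epsilon\|u\|\le3\delta m\qquad\text{for all }j.\notag
\end{align}
For $j\in S_i$, the number $\ip{y_j}{u}=\ip{y_j}{\nu}$ is within $\delta m$ of $\ip{x_j}{\nu}\in[-1,1]$.
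This gives $\rho_\ell\|u\|\le1+\delta m$ by \eqref{eq:inradius}, and also
\begin{equation}
|\ip{a_j}{w}-\ip{x_j}{\nu}|\le4\delta m\qquad\text{for }j\in S_i .
\label{eq:own}
\end{equation}
For foreign $j$ we have $|\ip{y_j}{u}|\le\mu_\ell\|u\|+\delta m$, and $\mu_\ell\le\rho_\ell-\Delta$. Hence
\begin{equation}
|\ip{a_j}{w}|\le1+5\delta m-\Delta\|u\|\le1-\Delta m+9\delta m/\lambda\qquad\text{for foreign }j.
\label{eq:foreign}
\end{equation}

\medskip\noindent\emph{Step 3: no false connections.}
By \eqref{eq:res}--\eqref{eq:foreign} and \eqref{eq:kkt}, the pair $(c,w)$ satisfies \eqref{eq:approx} with $t=12\delta m$.
If a foreign $j$ lay in the support of a solution, Lemma~\ref{lem:cert} and $\|c\|_1\le2m$ would give
$|\ip{a_j}{w}|\ge1-14m\sqrt{\delta/\lambda}-96\delta m/\lambda$.
Comparing with \eqref{eq:foreign} and dividing by $m$, we reach the contradiction
\[
\Delta\le14\sqrt{\frac\delta\lambda}+105\,\frac\delta\lambda\le\Big(\frac{14}{20}+\frac{105}{400}\Big)\Delta<\Delta .
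\]

\medskip\noindent\emph{Step 4: solutions are nonzero.}
Let $\hat y_j=\Psi y_j/\|\Psi y_j\|$.
Apply $\Psi$ to the inclusion $\rho y_i\in\conv(\pm y_j:j\in S_i)$ and take the inner product with $\hat y_i$.
For some $j\in S_i$ we get
\[
|\ip{\hat y_j}{\hat y_i}|\ge\rho\,\frac{\|\Psi y_i\|}{\|\Psi y_j\|}\ge\rho\sqrt{\frac{1-\epsilon}{1+\epsilon}}\ge\rho(1-\epsilon).
\]
Thus $|\ip{a_j}{a_i}|\ge\rho(1-\epsilon)-4\eta-4\eta^2>\lambda$, and the zero vector violates \eqref{eq:kkt}.
\end{proof}

We make two remarks on this proof.
First, \citet{htb} point out that \eqref{eq:a} cannot be computed without knowing the noise.
Steps 1--3 use $A$ only through \eqref{eq:close}, and the computable points $a_j=\Psi x_j/\|\Psi x_j\|$ satisfy \eqref{eq:close} with $\delta=\epsilon+4\eta$.
So they produce no false connections when this $\delta$ is at most $\lambda\Delta^2/400$ and $\lambda\le1$.
Their solutions are nonzero for $\lambda<\rho-5\delta$, because $|\ip{a_j}{a_i}-\ip{y_j}{y_i}|\le5\delta$.

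Second, the proof applies \eqref{eq:emb} to only $O(N^2)$ pairs of vectors, none of which depends on $\Psi$.
Suppose $\Psi$ has independent $\mathcal N(0,1/p)$ entries and $\eta\le\lambda\Delta^2/1600$.
By polarization and Appendix~\ref{app:tails}, a dimension $p$ of order $\lambda^{-2}\Delta^{-4}\log N$ then gives all the required inequalities with probability $1-1/N$.
There is no separate factor of $r$.

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
Let $\mu=1-\Delta_0$. In the standard basis, take $y_1=y_2=e_1$ and $y_3=\dots=y_N=\mu e_1+\sqrt{1-\mu^2}\,e_2$.
The two subspaces are lines, and $\rho=1$.
Let $\Psi$ delete the last coordinate.
All limits below are in probability.
Both $X^\top X$ and $A^\top A$ tend to $Y^\top Y+\sigma^2I$.
Condition \eqref{eq:emb} holds exactly, and \eqref{eq:jl} holds with probability tending to one.

Regress point $1$ on point $2$ alone, using either $X$ or $A$.
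The Lasso coefficient $c_2$ tends to $(1-\lambda)/(1+\sigma^2)<1$.
In particular $P_1\nu_1\ne0$ with probability tending to one.
Every $P_\ell\nu_i$ is a multiple of $y_i$, and $\ip{x_j}{y_i}\to\mu$ for foreign $j$. Hence $\Delta\to1-\mu=\Delta_0$.

The SDP would make this one-term regression a solution of \eqref{eq:lasso} for $i=1$. However,
\[
\ip{a_3}{a_1-c_2a_2}\to\mu\,\frac{\lambda+\sigma^2}{1+\sigma^2}>\lambda,
\]
because $\sigma^2(\mu-\lambda)\ge\sigma^2/4>\lambda(1-\mu)$. This contradicts \eqref{eq:kkt}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

We use Lemma~\ref{lem:cert} again, this time with $w=\Psi\nu$.

\begin{proof}
Constants in $O(\cdot)$ depend only on $\psi$, and $\alpha\le1$ is taken small compared with them.

\medskip\noindent\emph{The noise.}
Let $\beta=\sigma\sqrt{(\log N)/p}$.
Conditionally on a vector $v$ independent of $z_j$, the variables $\ip{v}{z_j}$ and $\ip{\Psi v}{\Psi z_j}$ are centered Gaussians with variances at most $\sigma^2\|v\|^2/p$ and $\psi^2\sigma^2\|\Psi v\|^2/p$.
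By Appendix~\ref{app:tails} and a union bound, with probability at least $1-1/N$ we have
\begin{gather*}
\|z_j\|=O(\sigma+\beta),\qquad\|P_\ell z_j\|=O\big(\sigma\sqrt{(r+\log N)/d}\big),\\
\ip{v}{z_j}=O(\beta\|v\|),\qquad\ip{\Psi v}{\Psi z_j}=O(\beta\|\Psi v\|)
\end{gather*}
for all $j$ and $\ell$ and all columns $v$ of $Y$ or $Z$ other than $z_j$.

Work on this event and assume the hypotheses of the theorem.
Put $\delta=\alpha\lambda\Delta^2$ and $\gamma=\alpha\Delta$.
By \eqref{eq:gausscond}, $\epsilon\le\delta\le\gamma$ and $\beta\le\lambda\delta$, while $\|z_j\|^2$ and $\|P_\ell z_j\|$ are $O(\lambda\gamma)$.
So $\|x_j\|,\|a_j\|\le2$, and for \emph{every} column $v$ of $Y$ or $Z$,
\begin{equation}
\ip{v}{z_j}=O(\lambda\gamma),\qquad\ip{\Psi v}{\Psi z_j}=\ip{v}{z_j}+O(\lambda\delta).
\label{eq:noise}
\end{equation}
For $v=z_j$ the second estimate comes from \eqref{eq:jl}.

\medskip\noindent\emph{The uncompressed pair.}
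Fix $i$ in cluster $\ell$, define $c,\nu,u,\zeta$ as in Section~\ref{sec:mainproof}, and let $M=1+\|c\|_1+\|u\|$.
Then $\|P_\ell\zeta\|$, $\ip{y_j}{\zeta}$ and $\ip{z_j}{\zeta}$ are $O(\lambda\gamma M)$, and $\ip{z_j}{u}=O(\gamma M)$.
By \eqref{eq:split}, for every $j$,
\begin{equation}
\ip{x_j}{\nu},\ \ \ip{x_j}{u},\ \ \ip{y_j}{u},\ \ \ip{y_j}{\nu}\quad\text{differ from one another by }O(\gamma M).
\label{eq:four}
\end{equation}
Hence $\|c\|_1\le\ip{x_i}{\nu}\le\|u\|+O(\gamma M)$.
Also $1=\|y_i\|\le\|c\|_1+\|u\|+O(\gamma M)$ by \eqref{eq:split}.
Together these give $M\le4\|u\|+O(\gamma M)$, so $M\le5\|u\|$.
By \eqref{eq:inradius} and \eqref{eq:four}, $\rho_\ell\|u\|\le1+O(\gamma M)$. So for foreign $j$,
\begin{equation}
|\ip{x_j}{\nu}|\le(\rho_\ell-\Delta)\|u\|+O(\gamma M)\le1-\Delta M/10 .
\label{eq:margin}
\end{equation}

\medskip\noindent\emph{Compressing the pair.}
Let $w=\Psi\nu$.
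Expanding $\nu=(x_i-Xc)/\lambda$ into columns of $Y$ and $Z$ and using \eqref{eq:noise} gives $\ip{\Psi z_j}{w}=\ip{z_j}{\nu}+O(\delta M)$.
Next, $\nu=q+\zeta/\lambda$, where $q=u-P_\ell\zeta/\lambda$ lies in $\cU^{(\ell)}$ and has norm $O(M)$.
Applying \eqref{eq:emb} to $q$ and \eqref{eq:noise} to $\zeta$ gives $\ip{\Psi y_j}{w}=\ip{y_j}{\nu}+O(\delta M)$, which is $O(M)$ by \eqref{eq:four}.
Since $a_j=\Psi x_j+s_j\Psi y_j$ with scalars $s_j=O(\delta)$, we obtain
\[
\ip{a_j}{w}=\ip{x_j}{\nu}+O(\delta M)\ \text{ for all }j,\qquad\|a_i-Ac-\lambda w\|=O(\delta M).
\]
With \eqref{eq:kkt} and \eqref{eq:margin}, this gives \eqref{eq:approx} for some $t=O(\delta M)$.
By Lemma~\ref{lem:cert} and \eqref{eq:margin}, a false connection would force $\Delta=O(\sqrt{\delta/\lambda})=O(\sqrt\alpha\,\Delta)$, which is impossible for small $\alpha$.

Finally, \eqref{eq:inradius} provides $j\in S_i$ with $|\ip{y_j}{y_i}|\ge\rho$.
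By \eqref{eq:emb} and \eqref{eq:noise}, $|\ip{a_j}{a_i}|\ge\rho-O(\gamma)\ge\rho/2>\lambda$, so zero is not a solution.
\end{proof}

\section{Conclusion}

The deterministic guarantee for compressed Lasso SSC rests on one comparison.
The uncompressed dual vector $\nu$ clears the foreign points by about $\Delta\|\nu\|$, while distortion and noise of size $\delta$ move it by $O(\sqrt{\delta/\lambda})\|\nu\|$.
The factor $\|\nu\|$ cancels and leaves the condition $\delta=O(\lambda\Delta^2)$.
We have not determined whether this condition is sharp.
Nor does our argument settle the conjecture of WWS that a dimension $p$ of order $r\log N$ suffices.

\appendix
\section{Tail inequalities}\label{app:tails}

The following standard bounds are needed only for Theorem~\ref{thm:gauss} and the second remark in Section~\ref{sec:mainproof}; see \citet[Chapter 2]{wainwright}.
If $g$ is a standard Gaussian vector in $\R^n$, $s>0$ and $0<\epsilon<1$, then
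\begin{gather*}
\Pr[|g_1|>s]\le2e^{-s^2/2},\qquad
\Pr[\|g\|>\sqrt n+s]\le e^{-s^2/2},\\
\Pr\big[\,|\|g\|^2-n|>\epsilon n\,\big]\le2e^{-n\epsilon^2/8}.
\end{gather*}

\begin{thebibliography}{99}

\bibitem[Dantas and Gribonval(2018)]{dantas}
C.~F. Dantas and R.~Gribonval.
Stable safe screening and structured dictionaries for faster $\ell_1$ regularization.
arXiv:1812.06635, 2018.

\bibitem[El~Ghaoui et~al.(2012)]{elghaoui}
L.~El~Ghaoui, V.~Viallon and T.~Rabbani.
Safe feature elimination in sparse supervised learning.
\emph{Pacific Journal of Optimization}, 8(4), 2012.

\bibitem[Elhamifar and Vidal(2013)]{ssc}
E.~Elhamifar and R.~Vidal.
Sparse subspace clustering: algorithm, theory, and applications.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 35(11):2765--2781, 2013.

\bibitem[Fercoq et~al.(2015)]{gapsafe}
O.~Fercoq, A.~Gramfort and J.~Salmon.
Mind the duality gap: safer rules for the Lasso.
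In \emph{ICML}, 2015. arXiv:1505.03410.

\bibitem[Heckel et~al.(2017)]{htb}
R.~Heckel, M.~Tschannen and H.~B\"olcskei.
Dimensionality-reduced subspace clustering.
\emph{Information and Inference}, 6(3):246--283, 2017.

\bibitem[Jiao et~al.(2019)]{jiao}
Y.~Jiao, G.~Li and Y.~Gu.
Compressed subspace learning based on canonical angle preserving property.
arXiv:1907.06166, 2019.

\bibitem[Soltanolkotabi and Cand\`es(2012)]{geometric}
M.~Soltanolkotabi and E.~J. Cand\`es.
A geometric analysis of subspace clustering with outliers.
\emph{Annals of Statistics}, 40(4):2195--2238, 2012.

\bibitem[Soltanolkotabi et~al.(2014)]{robust}
M.~Soltanolkotabi, E.~Elhamifar and E.~J. Cand\`es.
Robust subspace clustering.
\emph{Annals of Statistics}, 42(2):669--699, 2014.

\bibitem[Tsakiris and Vidal(2018)]{tsakiris}
M.~C. Tsakiris and R.~Vidal.
Theoretical analysis of sparse subspace clustering with missing entries.
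arXiv:1801.00393, 2018.

\bibitem[Wainwright(2019)]{wainwright}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\bibitem[Wang, Wang and Singh(2015)]{wws-icml}
Y.~Wang, Y.-X. Wang and A.~Singh.
A deterministic analysis of noisy sparse subspace clustering for dimensionality-reduced data.
In \emph{ICML}, PMLR 37:1422--1431, 2015.

\bibitem[Wang, Wang and Singh(2016)]{wws}
Y.~Wang, Y.-X. Wang and A.~Singh.
A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data.
arXiv:1610.07650, 2016.

\bibitem[Wang and Xu(2016)]{noisy}
Y.-X. Wang and H.~Xu.
Noisy sparse subspace clustering.
\emph{Journal of Machine Learning Research}, 17:1--41, 2016. arXiv:1309.1233.

\bibitem[You et~al.(2016)]{ensc}
C.~You, C.-G. Li, D.~P. Robinson and R.~Vidal.
Oracle based active set algorithm for scalable elastic net subspace clustering.
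arXiv:1605.02633, 2016.

\end{thebibliography}

\end{document}
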